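\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\def\ci{\!\perp\!}
\def\nci{\!\not\perp\!}
\def\ra{\rightarrow}
\def\la{\leftarrow}

\begin{document}

\title[]{Characterization of the Path Diagrams and Covariance Matrices that Avoid Simpson's Paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the path diagrams in which Simpson's paradox must occur. A diagram admits a faithful Gaussian distribution in which no partial covariance changes sign if and only if it satisfies a graphical condition that can be checked in polynomial time. In every other diagram, the paradox occurs for almost all parameter values. We also show that one can decide in polynomial time whether a given covariance matrix exhibits the paradox, although the same question for a single pair of variables is NP-complete.
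\end{abstract}

\maketitle

\section{Introduction}

In a linear model, Simpson's paradox occurs when the regression coefficient of a variable $Y$ on a variable $X$ or, equivalently, the partial covariance $\sigma_{XY \cdot Z}$ changes sign with the conditioning set $Z$. \citet{Pena2020a} proves that this happens for no pair of variables in a singly-connected path diagram. Call a covariance matrix with this property Simpson-free. For $n$ variables, the property constrains $\binom{n}{2}2^{n-2}$ partial covariances. In this work, we answer the two converse questions that Pe\~na's theorem raises. The first is which covariance matrices are Simpson-free. We show that, in the absence of zeros, fewer than $n^3/2$ regressions decide it, and that it can always be decided in polynomial time. The second is which path diagrams admit a faithful Simpson-free distribution. We give a necessary and sufficient graphical condition. Many familiar diagrams fail it, and then the causal structure alone forces the paradox. One of them has just an instrument, a treatment, an outcome and a measured confounder.

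Earlier works mostly give sufficient conditions for the absence of the paradox. For path diagrams, see \citet{Pearl2014}, \citet{Ong2014} and \citet{Pena2020a,Pena2020b}. \citet{CoxWermuth2003} give a non-parametric condition. \citet{KnaebleDutter2017} give a condition that protects one coefficient against all the subsets of a list of covariates, a matter otherwise examined by enumeration \citep{SalaiMartin1997}. The closest characterizations concern total positivity. \citet{KarlinRinott1983} show that all the partial covariances are non-negative if and only if the inverse covariance matrix is an M-matrix, and the independence models of these distributions are those of undirected graphs \citep{Fallat2017,Boege2019}. With inversion and changes of sign of the variables, this accounts for at most $2^n$ of the $2^{\binom n2}$ sign patterns that a Simpson-free matrix can have, and it does not cover all singly-connected diagrams. We treat every pattern. Finally, \citet{ChickeringMeek2006} show that a graph can make faithfulness incompatible with a monotonicity property. Their property concerns mutual information rather than signs.

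Section \ref{sec:matrices} deals with covariance matrices, and Section \ref{sec:diagrams} with path diagrams. Section \ref{sec:dags} turns the condition for diagrams into an explicit one when there are no bidirected edges. Section \ref{sec:discussion} discusses the scope of the results. The proofs are in two appendices.

\section{Matrices without Reversals}\label{sec:matrices}

Let $\Sigma$ be a positive definite covariance matrix over a set $V$ of $n$ variables. We write $ZW$ for $Z \cup \{W\}$ and $XY$ for the pair $\{X,Y\}$. A conditioning set for $XY$ is always a subset of $V \setminus XY$. The pair $XY$ is \emph{reversible} if $\sigma_{XY \cdot U} > 0 > \sigma_{XY \cdot U'}$ for some sets $U$ and $U'$. The matrix $\Sigma$ is \emph{Simpson-free} if no pair is reversible.

A \emph{signing} $s$ assigns a sign $s_{XY} \in \{-1,+1\}$ to every pair of variables. It is \emph{compatible} with $\Sigma$ if $s_{XY}\sigma_{XY \cdot Z} \geq 0$ for all $XY$ and $Z$. So, $\Sigma$ is Simpson-free exactly when it has a compatible signing. Every signing occurs, since we can take unit variances and $\sigma_{XY}=\epsilon s_{XY}$ with $\epsilon>0$ small. Let $s_{XYW}=s_{XY}s_{XW}s_{WY}$, and define the \emph{critical set} of $XY$ as
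\[
K_{XY} = \{ W \in V \setminus XY : s_{XYW}=+1 \}.
\]
A \emph{step towards} $K_{XY}$ changes a conditioning set by adding one variable that is in $K_{XY}$, or by removing one that is not. The usual recursion for partial covariances can be written as
\begin{equation}\label{eq:recursion}
s_{XY}\sigma_{XY \cdot ZW} = s_{XY}\sigma_{XY \cdot Z} - s_{XYW} \frac{(s_{XW}\sigma_{XW \cdot Z})(s_{WY}\sigma_{WY \cdot Z})}{\sigma^2_{W \cdot Z}}.
\end{equation}
Hence, if $s$ is compatible with $\Sigma$, then no step towards $K_{XY}$ increases $s_{XY}\sigma_{XY \cdot Z}$, and the association between $X$ and $Y$ is weakest given $K_{XY}$.

This observation assumes that all the signs are right, so it is not yet a test. Our first theorem shows that it becomes one if the critical sets are entered one variable at a time. Fix any ordering $W_1,\ldots,W_n$ of $V$, and let $W_{1:m}=\{W_1,\ldots,W_m\}$.

\begin{theorem}\label{the:test}
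Suppose that $\Sigma$ has no zero entry, and let $s_{XY}=sign(\sigma_{XY})$. Then, $s_{XY}\sigma_{XY \cdot Z}>0$ for every pair $XY$ and every set $Z$ if and only if this holds for every pair $XY$ and the sets
\[
Z = K_{XY} \cap W_{1:m}, \qquad m=1,\ldots,n.
\]
\end{theorem}

The test uses at most $(n-1)\binom n2$ partial covariances. With 50 variables, about $6 \cdot 10^4$ signs certify more than $3 \cdot 10^{17}$. If no partial covariance vanishes, which is typical of sample covariance matrices, then the test either exhibits a reversal or proves that there is none. The next theorem allows zeros, and it also covers matrices that have some reversals.

\begin{theorem}\label{the:list}
Whether a rational covariance matrix is Simpson-free can be decided in polynomial time. Moreover, all its reversible pairs can be listed, each with two sets $U$ and $U'$ that reverse it, in time $4^{\Delta}$ times a polynomial in the size of the input. Here, $\Delta$ is the largest number of reversible pairs that share a variable, and it need not be known in advance.
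\end{theorem}

Both theorems depend on examining all the pairs together.

\begin{theorem}\label{the:hard}
Deciding whether a given pair is reversible in a rational covariance matrix is NP-complete. Under the exponential time hypothesis, the factor $4^{\Delta}$ in Theorem \ref{the:list} cannot be replaced with $2^{o(\Delta)}$.
\end{theorem}

\section{Diagrams that Force the Paradox}\label{sec:diagrams}

A path diagram $G$ over $V$ has directed and bidirected edges, and no directed cycle. Its parameters are the matrix $\Lambda$ of path coefficients, supported on the directed edges, and the positive definite error covariance matrix $\Omega$, supported on the diagonal and the bidirected edges. They define a Gaussian distribution with $\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}$.

A route is a path that may repeat nodes. An interior occurrence of a node is a collider if both incident edges have an arrowhead at it, and a non-collider otherwise. A route is $Z$-open if its colliders are in $Z$ and its non-colliders are not. We write $X \ci Y | Z$, and say that $Z$ separates $X$ and $Y$, if no $Z$-open route joins them. This agrees with the usual criterion on paths, where a collider needs only a descendant in $Z$ \citep[Lemma 4]{Pena2020b}. A distribution is \emph{faithful} to $G$ if $X$ and $Y$ are conditionally independent given $Z$ exactly when $X \ci Y | Z$. A pair is \emph{separable} if some set separates it, and $G$ is \emph{maximal} if all its non-adjacent pairs are separable. Let $An(Z)$ consist of $Z$ and its ancestors. We use two known facts.
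\begin{itemize}
\item[(F1)] If $X \ci Y | Z$, then $\sigma_{XY \cdot Z}=0$ for all parameter values. Almost all parameter values give a faithful distribution \citep{Spirtes1998,Koster1999}.
\item[(F2)] A pair $XY$ is separable if and only if $An(XY) \setminus XY$ separates it. Every path diagram has the same separations as some maximal path diagram over $V$ \citep[Section 4]{RichardsonSpirtes2002}.
\end{itemize}

\begin{figure}
\begin{tabular}{c|c|c}
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (1.3,0) (C) {$C$};
\node at (2.9,0) (D) {$D$};
\node at (2.1,1.3) (B) {$B$};
\path[->] (A) edge node[below] {$\alpha$} (C);
\path[->] (B) edge node[left] {$\beta$} (C);
\path[->] (C) edge node[below] {$\gamma$} (D);
\path[->] (B) edge node[right] {$\delta$} (D);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0.7) (A) {$A$};
\node at (1.2,1.4) (B) {$B$};
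\node at (1.2,0) (C) {$C$};
\node at (2.4,0.7) (D) {$D$};
\path[->] (A) edge (B);
\path[->] (A) edge (C);
\path[->] (B) edge (D);
\path[->] (C) edge (D);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0.7) (A) {$A$};
\node at (1.2,1.4) (C) {$C$};
\node at (1.2,0) (D) {$D$};
\node at (2.4,0.7) (B) {$B$};
\path[->] (A) edge (C);
\path[->] (A) edge (D);
\path[->] (B) edge (C);
\path[->] (B) edge (D);
\end{tikzpicture}\\
&&\\
(i) & (ii) & (iii)
\end{tabular}
\caption{Diagrams (i) and (ii) force Simpson's paradox, whereas diagram (iii) does not.}\label{fig:examples}
\end{figure}

\begin{example}\label{exa:instrument}
We call diagram (i) in Figure \ref{fig:examples} the \emph{instrumental diagram}. Let $\alpha$, $\beta$ and $\gamma$ be non-zero. By changing the signs of $A$, $B$ and $D$ if needed, we can make them positive. Then,
\begin{align*}
\sigma_{AD} &> 0, & sign(\sigma_{AD \cdot C}) &= -sign(\delta),\\
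sign(\sigma_{BD}) &= sign(\beta\gamma+\delta), & sign(\sigma_{BD \cdot C}) &= sign(\delta),\\
\sigma_{AB \cdot C} &< 0, & sign(\sigma_{AB \cdot D}) &= -sign(\beta\gamma+\delta).
\end{align*}
So, $AD$ is reversible if $\delta>0$, $BD$ is reversible if $-\beta\gamma<\delta<0$, and $AB$ is reversible if $\delta<-\beta\gamma$. The two remaining values of $\delta$ violate faithfulness. The parameters only select the pair at which the paradox occurs.
\end{example}

We say that $G$ is \emph{signable} if there is a signing such that
\[
X \ci Y | K_{XY} \quad \text{for every separable pair } XY.
\]
We call such a signing a \emph{certificate} for $G$. This condition involves only the diagram.

The condition also matters beyond linear models. Call a distribution of real variables \emph{monotone} with signing $s$ if, for all $X$, $Y$, $Z$ and every bounded non-decreasing function $h$, some version of $s_{XY}E[h(Y)|X,Z]$ is non-decreasing in $X$. For a Gaussian distribution, this means that $s$ is compatible with $\Sigma$. A positive distribution of binary variables is monotone unless some pair has a conditional odds ratio above one in one stratum and below one in another, for the same or different conditioning sets.

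\begin{theorem}\label{the:main}
For a path diagram $G$, the following are equivalent:
\begin{itemize}
\item[(a)] $G$ is signable.
\item[(b)] Some Gaussian distribution faithful to $G$ is Simpson-free.
\item[(c)] Some distribution faithful to $G$ is monotone.
\end{itemize}
Moreover, whether they hold can be decided in polynomial time.
\end{theorem}

Thus, if a diagram forces the paradox in Gaussian models, then no choice of non-linear equations or discrete variables gives every association a fixed direction while keeping faithfulness. In terms of the parameters, we have the following dichotomy. Its first part gives the paradox in its most familiar form, where one additional covariate reverses the sign.

\begin{theorem}\label{the:dichotomy}
If $G$ is not signable then, for every faithful parameter value and thus for almost all parameter values, there are $X$, $Y$, $W$ and $Z$ such that
\[
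\sigma_{XY \cdot Z} \, \sigma_{XY \cdot ZW} < 0.
\]
If $G$ is signable and maximal, then $\Sigma$ is Simpson-free on a non-empty open set of parameter values.
\end{theorem}

\section{Diagrams without Bidirected Edges}\label{sec:dags}

In this section, $G$ is a directed acyclic graph (DAG), and so it is maximal. Cycles refer to the underlying undirected graph. A chord of a path or cycle is an edge of $G$ between two of its nodes that are not consecutive. Given signs on the edges of $G$, the \emph{sign of a path} is the product of the signs of its edges, multiplied by $-1$ for each collider. Similar sign rules are used in qualitative probabilistic networks \citep{Wellman1990}.

\begin{theorem}\label{the:dag}
A DAG is signable if and only if
\begin{itemize}
\item[(i)] no four of its nodes induce the instrumental diagram, and
\item[(ii)] its edges can be given signs so that any two chordless paths with the same endpoints have the same sign.
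\end{itemize}
Moreover, (ii) implies that every chordless cycle is a triangle or a copy of diagram (iii) in Figure \ref{fig:examples}.
\end{theorem}

\begin{example}
Taking all the edge signs positive shows that the following DAGs are signable: singly-connected DAGs, DAGs in which the parents of each node are pairwise adjacent, and DAGs that consist of all the edges from one set of nodes to another. On the other hand, a DAG forces the paradox if it has a chordless cycle of length five or more, or if diagram (i) or (ii) in Figure \ref{fig:examples} is an induced subgraph of it. An additional edge may remove the obstruction. For instance, the instrumental diagram becomes signable when $A \ra D$ is added.
\end{example}

The next corollary locates the reversals. It implies that each of the obstructions in the example contains a variable that takes part in one.

\begin{corollary}\label{cor:local}
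In a Gaussian distribution faithful to a DAG, the variables that belong to no reversible pair induce a signable DAG.
\end{corollary}

When there are no short cycles, the theorem of \citet{Pena2020a} has an exact converse that does not even need faithfulness.

\begin{theorem}\label{the:girth}
Consider a DAG with no cycle of length three or four, and any parameter value whose path coefficients are all non-zero. Then, $\Sigma$ is Simpson-free if and only if the DAG has no cycle.
\end{theorem}

\section{Discussion}\label{sec:discussion}

We have characterized the absence of Simpson's paradox for covariance matrices and for path diagrams. Both characterizations rest on the critical sets. For a matrix, they single out polynomially many regressions that control all the others. For a diagram, they must separate every pair that can be separated at all.

The results have some limits. A diagram that is not signable forces a reversal for some pair, which need not be the pair of interest, and we do not bound the size of the reversal. Moreover, if a diagram is signable but not maximal, then the Simpson-free distribution given by Theorem \ref{the:main} has the independencies of the diagram but need not satisfy its other constraints. We do not know whether maximality can be dropped from Theorem \ref{the:dichotomy}.

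\section*{Appendix A: Proofs of Section \ref{sec:matrices}}

We interpolate between conditioning sets. Let $a_{XY}(Z)=\sigma_{XY \cdot Z}\det\Sigma_{Z,Z}$. By Schur's formula, this is the minor of $\Sigma$ with rows $(X,Z)$ and columns $(Y,Z)$. For $p \in [0,1]^V$, let
\[
f_{XY}(p)=\sum_{Z \subseteq V \setminus XY} w_Z(p) \, a_{XY}(Z), \qquad w_Z(p)=\prod_{W \in Z} p_W \prod_{W \notin Z \cup XY}(1-p_W).
\]
Note that $f_{XY}$ is affine in each coordinate, and that it does not depend on $p_X$ or $p_Y$. Let also
\[
\Gamma=\Sigma-I, \qquad M=I+diag(p)\,\Gamma, \qquad R=\Gamma M^{-1}.
\]

\begin{lemma}\label{lem:R}
For $p \in [0,1]^V$ and distinct $X$, $Y$ and $W$, we have that $\det M>0$ and
\[
R_{XY}=\frac{f_{XY}(p)}{\det M}, \qquad \frac{\partial R_{XY}}{\partial p_W}=-R_{XW}R_{WY}.
\]
\end{lemma}

\begin{proof}
Let $e_W$ be the unit vector of $W$. Row $W$ of $M$ is $(1-p_W)e_W^T+p_We_W^T\Sigma$. By linearity in the rows, $\det M$ is a convex combination of principal minors of $\Sigma$ and, thus, positive.

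Since $RM=\Gamma$, Cramer's rule shows that $R_{XY}\det M$ is the determinant of $M$ with row $Y$ replaced by $e_X^T\Gamma$. Subtract $p_X$ times this row from row $X$, which becomes $e_X^T$. Then add row $X$ to row $Y$, which becomes $e_X^T\Sigma$. Expanding the other rows by linearity gives $\sum_Z w_Z(p)a_{XY}(Z)$.

Finally, $\partial M/\partial p_W=e_We_W^T\Gamma$ and, thus,
\[
\partial R/\partial p_W=-\Gamma M^{-1}e_We_W^T\Gamma M^{-1}=-Re_We_W^TR. \qedhere
\]
\end{proof}

\citet{Rohn1993} shows that, if the inverses of the matrices in a box are known to share a sign pattern, then their entries are extreme at corners determined by that pattern. The next lemma uses the same kind of monotonicity to establish the sign pattern, by growing the box until the first failure.

For $0 \leq \epsilon<1/2$, let $f^{\epsilon}_{XY}(Z)$ be the value of $f_{XY}$ at the point with $p_W=1-\epsilon$ for $W \in Z$, and $p_W=\epsilon$ otherwise. Consider a signing $s$ and a set of pairs $F$. For $XY \notin F$, let $N_{XY}$ be the set of variables $W \notin XY$ such that $XW \in F$ or $WY \in F$. The \emph{test sets} of $XY$ are
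\[
\big((K_{XY} \setminus N_{XY}) \cup S\big) \cap W_{1:m}, \qquad S \subseteq N_{XY}, \quad 0 \leq m \leq n.
\]

\begin{lemma}\label{lem:box}
If $s_{XY}f^{\epsilon}_{XY}(Z)>0$ for every $XY \notin F$ and every test set $Z$ of $XY$, then $s_{XY}f_{XY}>0$ on $[\epsilon,1-\epsilon]^V$ for every $XY \notin F$.
\end{lemma}

\begin{proof}
For $1 \leq m \leq n$ and $\epsilon \leq t \leq 1-\epsilon$, let
\[
\mathcal B(m,t)=[\epsilon,1-\epsilon]^{m-1} \times [\epsilon,t] \times \{\epsilon\}^{n-m}.
\]
Call a point bad if $s_{XY}R_{XY} \leq 0$ there for some $XY \notin F$. By Lemma \ref{lem:R}, we must show that $\mathcal B(n,1-\epsilon)$ has no bad point. The only point of $\mathcal B(1,\epsilon)$ is not bad, because $\emptyset$ is a test set. Moreover, $\mathcal B(m,1-\epsilon)=\mathcal B(m+1,\epsilon)$. So, if the lemma fails, then there is an $m$ such that $\mathcal B(m,1-\epsilon)$ has bad points and $\mathcal B(m,\epsilon)$ has none.

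These bad points form a compact set. Let $p$ be one whose $m$-th coordinate $t$ is smallest, and let $XY \notin F$ be a pair that makes it bad. Then, $t>\epsilon$. By continuity, $s_{AB}R_{AB} \geq 0$ on the whole of $\mathcal B(m,t)$ for every $AB \notin F$. For $W \notin N_{XY} \cup XY$, Lemma \ref{lem:R} gives
\[
\frac{\partial (s_{XY}R_{XY})}{\partial p_W}=-s_{XYW}(s_{XW}R_{XW})(s_{WY}R_{WY}).
\]
On $\mathcal B(m,t)$, this derivative is non-positive if $W \in K_{XY}$, and non-negative otherwise.

Now, for each $W \in W_{1:m-1} \setminus (N_{XY} \cup XY)$ in turn, move $p_W$ to $1-\epsilon$ if $W \in K_{XY}$, and to $\epsilon$ otherwise. If $W_m \notin K_{XY} \cup N_{XY} \cup XY$, then move $p_{W_m}$ to $\epsilon$ too. These moves stay in $\mathcal B(m,t)$ and do not increase $s_{XY}R_{XY}$. So, the resulting point $q$ satisfies $s_{XY}f_{XY}(q) \leq 0$.

Since $f_{XY}$ is affine in each coordinate, $f_{XY}(q)$ is a convex combination of the values obtained by setting each unmoved coordinate in $W_{1:m} \setminus XY$ to $\epsilon$ or $1-\epsilon$. The unmoved coordinates are those in $N_{XY}$ and, possibly, that of $W_m \in K_{XY}$. Hence, each of these values is $f^{\epsilon}_{XY}(Z)$ for a test set $Z$ with index $m-1$ or $m$. Then, $s_{XY}f_{XY}(q)>0$, which is a contradiction.
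\end{proof}

\begin{proof}[Proof of Theorem \ref{the:test}]
Apply Lemma \ref{lem:box} with $F=\emptyset$ and $\epsilon=0$. Note that $f^0_{XY}(Z)=a_{XY}(Z)$ has the sign of $\sigma_{XY \cdot Z}$, and that the empty test set passes by the choice of $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:list}]
Scale $\Sigma$ so that its entries are integers, of absolute value at most $L$ say. Join two variables when their covariance is non-zero. The components of this graph can be treated separately, because $\Sigma$ is block diagonal over them. So, assume that the graph is connected.

For each pair $XY$, let $Z_0$ be the interior of a shortest path from $X$ to $Y$ in this graph. When listed in the order of the path, the submatrix of $\Sigma$ with rows $(X,Z_0)$ and columns $(Z_0,Y)$ is triangular with a non-zero diagonal. Thus, $a_{XY}(Z_0) \neq 0$. Let $s_{XY}$ be its sign.

Let $H=(nL)^n$ and $\epsilon=1/(4nH)$. Each $a_{XY}(Z)$ is an integer of absolute value at most $H$. Moreover, $f^{\epsilon}_{XY}(Z)$ is an average of these integers, with all the weights positive and weight at least $1-n\epsilon$ on $a_{XY}(Z)$. Thus, $|f^{\epsilon}_{XY}(Z)-a_{XY}(Z)| \leq 1/2$. It follows that
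\begin{equation}\label{eq:smooth}
XY \text{ is not reversible} \iff s_{XY}f^{\epsilon}_{XY}(Z)>0 \text{ for all } Z.
\end{equation}
Each value of $f_{XY}$ can be computed in polynomial time by Lemma \ref{lem:R}.

Start with $F=\emptyset$. While some $XY \notin F$ has a test set $Z$ with $s_{XY}f^{\epsilon}_{XY}(Z) \leq 0$, add $XY$ to $F$. By Equation \ref{eq:smooth}, only reversible pairs are added. So, $|N_{XY}| \leq 2\Delta$ throughout, and each pair has at most $(n+1)4^{\Delta}$ test sets. There are at most $\binom n2+1$ rounds. At the end, no pair outside $F$ is reversible, by Lemma \ref{lem:box} and Equation \ref{eq:smooth}. The first round takes polynomial time, and it decides whether $\Sigma$ is Simpson-free.

It remains to find the two sets. When $XY$ is added to $F$, we have a point $p$ in the open cube with $s_{XY}f_{XY}(p) \leq 0$. Then, $g=s_{XY}f_{XY}-w_{Z_0}/2$ is negative at $p$. Since $g$ is affine in each coordinate, we can move the coordinates one by one to $0$ or $1$ without increasing $g$. We end at the indicator vector of some set, and we let $Z$ be its part outside $XY$. Then, $Z \neq Z_0$, because $g$ would be at least $1/2$ otherwise. Hence, $s_{XY}a_{XY}(Z)<0$, and $Z_0$ and $Z$ reverse $XY$.
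\end{proof}

\begin{proof}[Proof of Theorem \ref{the:hard}]
The sets $U$ and $U'$ show membership in NP. For hardness, we encode a bilinear maximization problem, in the spirit of \citet{PoljakRohn1993}. Consider a graph with vertices $1,\ldots,h$ and an integer $1 \leq k \leq h$. Let $b_{ij}$ be $1$ if $i=j$, $-1$ if $i$ and $j$ are adjacent, and $0$ otherwise. For sets of vertices $J$ and $J'$, let $b(J,J')=\sum_{i \in J, j \in J'}b_{ij}$. This is at most the number of vertices in $J \cap J'$ minus the number of edges inside $J \cap J'$. Deleting one endpoint of each such edge leaves an independent set. Moreover, $b(J,J)=|J|$ if $J$ is independent. So, the maximum of $b(J,J')$ is the size of a largest independent set.

Let $\eta=1/(8h^3)$. Take variables $X$, $Y$, $S_1,\ldots,S_h$ and $T_1,\ldots,T_h$. Let $X$ and $Y$ have variance $2h+1$, let the other variances be one, and let
\[
\sigma_{S_iT_j}=-\eta b_{ij}, \qquad \sigma_{XS_i}=\sigma_{YT_i}=1, \qquad \sigma_{XY}=\eta(k-1/2).
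\]
All the other covariances are zero. The block of the $S_i$ and $T_j$ is $I-\eta Q$ with $\|Q\| \leq h$, so its eigenvalues are at least $7/8$. Its Schur complement has eigenvalues at least $2h-8h/7>0$. Thus, $\Sigma$ is positive definite.

Let $Z=\{S_i : i \in J\} \cup \{T_j : j \in J'\}$. The vectors $\Sigma_{Z,X}$ and $\Sigma_{Z,Y}$ are orthogonal, and they have length at most $\sqrt h$. Expanding $(I-\eta Q_{Z,Z})^{-1}$ as a geometric series gives
\[
\sigma_{XY \cdot Z}=\eta\big(k-1/2-b(J,J')\big)+r, \qquad |r| \leq h\sum_{l \geq 2}(\eta h)^l \leq \eta/4.
\]
So, $\sigma_{XY \cdot Z}<0$ exactly when $b(J,J') \geq k$. Since $\sigma_{XY}>0$, the pair $XY$ is reversible if and only if the graph has an independent set of size $k$. Deciding the latter is NP-complete, and it cannot be done in time $2^{o(h)}$ under the exponential time hypothesis \citep{IPZ2001}. The last claim follows because $\Delta<n=2h+2$.
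\end{proof}

\section*{Appendix B: Proofs of Sections \ref{sec:diagrams} and \ref{sec:dags}}

\begin{lemma}\label{lem:weak}
Let $s$ be a signing such that $s_{XY}\sigma_{XY \cdot K_{XY}} \geq 0$ for every pair $XY$. If $|\sigma_{XW \cdot Z}| \leq \sigma^2_{W \cdot Z}/n$ for all $X \neq W$ and $Z$, then $s$ is compatible with $\Sigma$.
\end{lemma}

\begin{proof}
Let $d \geq 0$ be the smallest number such that $s_{XY}\sigma_{XY \cdot Z} \geq -d$ for all $XY$ and $Z$. The fraction in Equation \ref{eq:recursion} is at least $-d/n$. Indeed, if it is negative, then one factor in its numerator lies in $[-d,0)$, and the other is at most $\sigma^2_{W \cdot Z}/n$. So, a step towards $K_{XY}$ increases $s_{XY}\sigma_{XY \cdot Z}$ by at most $d/n$. Any set reaches $K_{XY}$ in at most $n-2$ steps, and the value there is non-negative. Hence, $d \leq (n-2)d/n$ and, thus, $d=0$.
\end{proof}

\begin{lemma}\label{lem:open}
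Let $s$ be a certificate for $G$. If $G$ is maximal, then $s$ is compatible with $\Sigma$ on a non-empty open set of parameter values. In any case, $s$ is compatible with some Gaussian distribution faithful to $G$.
\end{lemma}

\begin{proof}
Let $G$ be maximal. Take the error variances in $(1,2)$. For each edge between $X$ and $Y$, take its path coefficient or error covariance with sign $s_{XY}$ and absolute value in $(\epsilon,2\epsilon)$. For small $\epsilon>0$, this is an open set of parameter values. Uniformly on it,
\[
\Sigma=\Omega+\Lambda^T\Omega+\Omega\Lambda+O(\epsilon^2).
\]
So, the off-diagonal entries of $\Sigma$ are $O(\epsilon)$, and $s_{XY}\sigma_{XY} \geq \epsilon-O(\epsilon^2)$ if $X$ and $Y$ are adjacent. It follows that $\sigma_{XY \cdot Z}=\sigma_{XY}+O(\epsilon^2)$ and $\sigma^2_{W \cdot Z} \geq 1-O(\epsilon^2)$. For small $\epsilon$, the adjacent pairs therefore satisfy $s_{XY}\sigma_{XY \cdot K_{XY}}>0$. The other pairs are separable, so they satisfy $\sigma_{XY \cdot K_{XY}}=0$ by (F1). Then, Lemma \ref{lem:weak} applies.

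The open set contains a faithful parameter value by (F1). If $G$ is not maximal, then apply this to the maximal diagram given by (F2), for which $s$ is also a certificate.
\end{proof}

\begin{lemma}\label{lem:step}
Consider a distribution that is monotone with signing $s$. If $X$ and $Y$ are conditionally independent given a set, then they remain so after any step towards $K_{XY}$.
\end{lemma}

\begin{proof}
Let $g$ and $h$ be bounded and non-decreasing, and let $c(U)=cov(g(X),h(Y)|U)$. Two non-decreasing functions of one real variable have non-negative covariance. Since $c(U)=cov(g(X),E[h(Y)|X,U] \,|\, U)$, we have that $s_{XY}c(U) \geq 0$ almost surely for every $U$. The law of total covariance gives
\[
c(Z)=E[c(ZW)|Z]+T, \qquad T=cov\big(E[g(X)|ZW],E[h(Y)|ZW] \,\big|\, Z\big).
\]
Given $Z$, both arguments of $T$ are monotone in $W$. Thus, $s_{XW}s_{WY}T \geq 0$.

Suppose that $W \in K_{XY}$ and $c(Z)=0$. Then, $s_{XY}T \geq 0$, which forces $c(ZW)=0$ almost surely. Suppose instead that $W \notin K_{XY}$ and $c(ZW)=0$. Then, $0 \leq s_{XY}c(Z)=s_{XY}T \leq 0$, and so $c(Z)=0$. In both cases, conditional independence follows by letting $g$ and $h$ range over the indicators of the half-lines $(x,\infty)$ with $x$ rational.
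\end{proof}

\begin{proof}[Proof of Theorem \ref{the:main}]
Lemma \ref{lem:open} shows that (a) implies (b). In a Gaussian distribution, $Y$ given $X$ and $Z$ has constant variance, and its mean has slope $\sigma_{XY \cdot Z}/\sigma^2_{X \cdot Z}$ in $X$. So, (b) implies (c). Assume (c), and let $Z$ separate $X$ and $Y$. We can go from $Z$ to $K_{XY}$ by steps towards $K_{XY}$. Then, $X \ci Y | K_{XY}$ by Lemma \ref{lem:step} and faithfulness, which proves (a).

For the algorithm, note first a consequence of Lemmas \ref{lem:open} and \ref{lem:step}: For any certificate, steps towards its critical sets preserve separation in $G$. Note also that prescribing the value of $s_{XYW}$ is a linear equation modulo two in the unknowns $x_{XY}$ defined by $s_{XY}=(-1)^{x_{XY}}$. We maintain a system of such equations that every certificate satisfies, starting with the empty system.

If the system is inconsistent, then $G$ is not signable. Otherwise, compute a solution $s$. If it is a certificate, then stop. If not, take a separable pair $XY$ with $X \nci Y | K_{XY}$, and go from $An(XY) \setminus XY$ to $K_{XY}$ by steps towards $K_{XY}$. By (F2), some step destroys separation. Let $W$ be the variable that it adds or removes. This cannot be a step towards the critical set of a certificate. So, every certificate $s'$ satisfies $s'_{XYW}=-s_{XYW}$. Add this equation and repeat. Since $s$ violates the new equation, the system becomes inconsistent or its rank increases. Thus, there are $O(n^2)$ rounds. Each takes polynomial time, because separation is a reachability problem.
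\end{proof}

\begin{lemma}\label{lem:connected}
Any two sets that do not separate $X$ and $Y$ are linked by a sequence of such sets, in which consecutive sets differ in one node.
\end{lemma}

\begin{proof}
Let $S$ be the set of childless nodes other than $X$ and $Y$. It suffices to link any $Z$ with $X \nci Y | Z$ to $S$. A childless node is never a non-collider, so adding it keeps an open route open. Thus, we can assume that $S \subseteq Z$. We show that any $W \in Z \setminus S$ can then be removed.

Take a $Z$-open route from $X$ to $Y$. If it avoids $W$, then we are done. Otherwise, all the occurrences of $W$ are colliders. There is a directed path from $W$ to a childless node. Let $D$ be its first node after $W$ that is in $Z \cup XY$. If $D \in Z$, then replace each occurrence of $W$ with $W \ra \cdots \ra D \la \cdots \la W$. If $D=Y$, then follow the route from $X$ to the first occurrence of $W$, and continue along the directed path. The case $D=X$ is symmetric. In each case, the result is $(Z \setminus W)$-open.
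\end{proof}

\begin{proof}[Proof of Theorem \ref{the:dichotomy}]
Suppose that $G$ is not signable and that the parameter value is faithful. By Theorem \ref{the:main}, $\sigma_{XY \cdot U}>0>\sigma_{XY \cdot U'}$ for some $XY$, $U$ and $U'$. Link $U$ and $U'$ by Lemma \ref{lem:connected}. By faithfulness, the partial covariance is non-zero along the sequence. So, two consecutive sets give opposite signs. The second statement is part of Lemma \ref{lem:open}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:dag}]
We start with the last statement. Assume (ii), and consider a chordless cycle of length at least four. Let $\chi(W)=-1$ if $W$ is a collider on the cycle, and $\chi(W)=1$ otherwise. Let $\kappa$ be the product of the signs of all its edges and of all the $\chi(W)$. Two non-adjacent nodes $X$ and $Y$ split the cycle into two chordless paths, whose signs have product $\kappa\chi(X)\chi(Y)$. Thus, $\chi(X)\chi(Y)=\kappa$. By acyclicity, the cycle has a collider $C$. Its two neighbors are non-adjacent non-colliders, and so $\kappa=1$. Then, every node of the cycle that is not adjacent to $C$ is a collider. Since consecutive nodes cannot both be colliders, there is only one such node, and the cycle is diagram (iii). In particular,
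\begin{equation}\label{eq:cycle}
\text{a chordless cycle with a subpath } \cdot \ra \cdot \ra \cdot \text{ is a triangle.}
\end{equation}

\emph{Necessity.} Let $s$ be a certificate. Suppose that $A$, $B$, $C$ and $D$ induce the instrumental diagram, labeled as in Figure \ref{fig:examples}. The set $K_{AB}$ blocks the routes $A \ra C \la B$ and $A \ra C \ra D \la B$. So, $C \notin K_{AB}$ and then $D \notin K_{AB}$, i.e. $s_{ABD}=-1$. The set $K_{AD}$ blocks the routes $A \ra C \ra D$ and $A \ra C \la B \ra D$. So, $C \in K_{AD}$ and then $B \in K_{AD}$, i.e. $s_{ABD}=+1$. This contradiction proves (i).

For (ii), give each edge the sign that $s$ assigns to its endpoints. We show by induction on the length that every chordless path from $X$ to $Y$ has sign $s_{XY}$. If the path has at least two edges, then $X$ and $Y$ are not adjacent, and $K_{XY}$ blocks the path viewed as a route. So, some interior node $W$ is a non-collider with $s_{XY}=s_{XW}s_{WY}$, or a collider with $s_{XY}=-s_{XW}s_{WY}$. The claim follows by applying the induction hypothesis to the subpaths on both sides of $W$.

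\emph{Sufficiency.} Assume (i) and (ii). Let $s_{XY}$ be the common sign of the chordless paths from $X$ to $Y$, or $+1$ if there is no path. Assume to the contrary that $X \nci Y | K$ for some non-adjacent $X$ and $Y$, where $K=K_{XY}$. Call a path from $X$ to $Y$ admissible if all its nodes are in $An(K \cup XY)$ and none of its non-colliders is in $K$. A path that is $K$-open in the usual sense is admissible. Let $\pi$ be a shortest admissible path.

First, we show that $\pi$ is chordless. Every chord $C \ra D$ has $C \in K$. Otherwise, taking the chord would give a shorter admissible path, because if $D \in K$ then $D$ is a collider on $\pi$ and remains one. So, the tail of every chord is a collider on $\pi$. Suppose that there is a chord, and let $C \ra D$ be one that spans a shortest subpath. Let $A \ra C \la B$ be the subpath of $\pi$ around $C$, with $B$ on the side of $D$. The chord and the subpath that it spans form a chordless cycle containing $B \ra C \ra D$. This is a triangle by Equation \ref{eq:cycle}, and it has the edge $B \ra D$ by acyclicity. Neither $A$ nor $B$ is a collider on $\pi$, so neither is the tail of a chord. Moreover, $D \ra A$ would create a directed cycle. Thus, $A$ is adjacent to neither $B$ nor $D$, which contradicts (i).

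Since $\pi$ is chordless, any non-collider $W$ on it would satisfy $s_{XY}=s_{XW}s_{WY}$ and, thus, be in $K$. So, $\pi$ has no non-collider, which means that it is $X \ra C \la Y$. By acyclicity, $C \notin An(XY)$ and, thus, $C \in An(K)$.

Now, let $C_0 \ra \cdots \ra C_r$ with $r \geq 0$ be a shortest directed path from a common child of $X$ and $Y$ to a node in $K$. It is chordless and it avoids $X$ and $Y$. Any edge between $X$ or $Y$ and some $C_t$ points to $C_t$. So, by minimality, no $C_t$ with $t \geq 1$ is adjacent to both $X$ and $Y$. Suppose that some $C_t$ with $t \geq 1$ is adjacent to one of them, say $X$, and take the smallest such $t$. If $t=1$, then $Y$, $X$, $C_0$ and $C_1$ induce the instrumental diagram. If $t \geq 2$, then $X,C_0,\ldots,C_t$ form a chordless cycle that contradicts Equation \ref{eq:cycle}. Hence, the paths $X \ra C_0 \ra \cdots \ra C_r$ and $Y \ra C_0 \ra \cdots \ra C_r$ are chordless, as is $X \ra C_0 \la Y$. Therefore,
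\[
s_{XC_r}s_{YC_r}=s_{XC_0}s_{YC_0}=-s_{XY},
\]
which contradicts that $C_r \in K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:local}]
Let $S$ be the set of those variables. Choose a signing with $s_{XW}\sigma_{XW \cdot Z} \geq 0$ for all $Z$ whenever $X \in S$. Let $X,Y \in S$ be non-adjacent. By Equation \ref{eq:recursion}, no step towards $K_{XY}$ increases $s_{XY}\sigma_{XY \cdot Z}$. Starting from a set that separates $X$ and $Y$, we obtain that $\sigma_{XY \cdot K_{XY}}=0$. Then, $X \ci Y | K_{XY}$ by faithfulness. In particular, $K_{XY} \cap S$ blocks every route from $X$ to $Y$ within $S$. So, the restriction of $s$ to $S$ is a certificate for the induced DAG.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:girth}]
If there is no cycle, then $\Sigma$ is Simpson-free by \citet{Pena2020a}. Otherwise, list the nodes in a topological order, and let $C$ be the first node that completes a cycle. The set $S$ of the earlier nodes induces a forest, and $C$ has two parents in one of its trees. Choose two such parents $A$ and $B$ at minimum distance in the forest. Let $\pi$ be the path between them, and let $\alpha$ and $\beta$ be the coefficients of $A \ra C$ and $B \ra C$. No interior node of $\pi$ is a parent of $C$. Moreover, $\pi$ has at least two interior nodes, because there is no cycle of length three or four. So, it has a non-collider $W$.

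Let $Z$ consist of the colliders of $\pi$ and the nodes of $S$ outside $\pi$. Then, $Z$ contains all the parents of $C$ except $A$ and $B$. Since $S$ induces a forest, an off-diagonal entry of $(\Sigma_{S,S})^{-1}$ is non-zero exactly when its two nodes are adjacent or have a common child in $S$. Hence, the inverse covariance matrix of $S \setminus Z$ given $Z$ is tridiagonal in the order of $\pi$, with non-zero entries next to the diagonal. The inverse of such a matrix has no zero entry. Thus, $a=\sigma_{AW \cdot Z}$ and $b=\sigma_{WB \cdot Z}$ are non-zero, whereas $\sigma_{AB \cdot ZW}=0$. By Equation \ref{eq:recursion}, $\sigma_{AB \cdot Z}=ab/\sigma^2_{W \cdot Z}$ and, then,
\[
\sigma_{AW \cdot ZB}=a\,\frac{\sigma^2_{W \cdot ZB}}{\sigma^2_{W \cdot Z}}, \qquad \sigma_{WB \cdot ZA}=b\,\frac{\sigma^2_{W \cdot ZA}}{\sigma^2_{W \cdot Z}}.
\]
The error term of $C$ is independent of $S$. So, the structural equation of $C$ gives $\sigma_{WC \cdot ZB}=\alpha\sigma_{AW \cdot ZB}$ and $\sigma_{WC \cdot ZA}=\beta\sigma_{WB \cdot ZA}$, and also
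\[
\sigma_{AB \cdot ZWC}=-\frac{\alpha\beta\,\sigma^2_{A \cdot ZW}\,\sigma^2_{B \cdot ZW}}{\sigma^2_{C \cdot ZW}}.
\]
Therefore, $\sigma_{WC \cdot ZB}\,\sigma_{WC \cdot ZA}$ has the sign of $\alpha\beta ab$, and $\sigma_{AB \cdot Z}\,\sigma_{AB \cdot ZWC}$ has the opposite sign. One of these products is negative, and so $WC$ or $AB$ is reversible.
\end{proof}

\end{document}
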